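# The Critical Control Weight in Free-Endpoint Optimal Control of Inhomogeneous Bilinear Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for free-endpoint optimal control of bilinear ensembles are known to converge when the weight on the control energy is sufficiently large. We determine how large it must be. From bounds on the boundary data, gains, damping and translation, we construct a critical weight as the largest eigenvalue of an explicit integral operator. Above this weight there is one extremal, and a projected iteration reaches it from every admissible control. Below it, uniqueness fails for a planar, possibly time-varying ensemble with the same bounds, under a compatibility condition if additive inputs are present. For undamped rotational dynamics with constant bounds, the threshold is Euler's condition for the buckling of a rod. The same weight is a computational threshold. For finite dissipative ensembles with unconstrained inputs, near-optimal controls can be computed in polynomial time at or above it. At any fixed rational fraction of it the task is NP-hard, even for one input and planar systems with time-varying gains. We prove a corresponding hardness result for time-invariant rotational ensembles with many inputs, and apply the criterion to neuron and spin ensembles.

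## 1 Introduction

Pulse design in magnetic resonance and the stimulation of neural tissue both require one signal to steer many systems at once. The dynamics are often bilinear, with a translation term produced by relaxation or by the mean of a jump noise. A standard design minimizes the average terminal error plus the control energy multiplied by a weight $R$. Accuracy calls for a small weight, whereas the available guarantees call for a large one.

Wang and Li [15], building on Hofer and Tibken [9], treat this problem by a sequence of Riccati equations. Their convergence criterion involves the iterates themselves and is met by taking $R$ sufficiently large. They remark that the weight must offset the translation, at the expense of the terminal error, and they show a run that fails when $R$ is lowered. Explicit conditions have appeared since. Feng and Lu [8] prove convexity and geometric convergence for ensembles with a compact control set once the weight exceeds a stability constant. Hopper and Tse [10] obtain uniqueness for unitary dynamics on an explicit short horizon. El Mezegueldy and Dardour [7] obtain it on every horizon for stable systems steered to zero with an added sparsity cost. These conditions are sufficient. To our knowledge, neither the exact weight required by a given translation nor the complexity of the problem just below that weight has been determined.

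In this paper we answer both questions in the worst case over ensembles with prescribed bounds. We define a critical weight $R_1$ for general ensembles and a critical weight $R_0\le R_1$ for those whose linear part is a uniformly damped rotation. Theorems 1 and 2 show that these are the exact thresholds for uniqueness, with time-varying drift allowed and a compatibility condition on additive inputs. Theorems 3 and 4 show that, for finite dissipative ensembles with unconstrained inputs, they separate polynomial-time solvability from NP-hardness. Theorem 5 gives hardness below $R_0$ for time-invariant ensembles with many inputs. Unless P = NP, no efficient general method can therefore lower the required weight by a constant factor.

Several ingredients are classical. The iteration is a relaxed method of successive approximations [5], used above a convexity threshold as in [8]. Without translation or damping, our sufficient condition is a short-horizon estimate of the kind found in [10]. The link between optimal control and elastic rods is well known [11]. Bittel and Kliesch [4] encoded Max-Cut in trigonometric cost functions to prove hardness for variational quantum algorithms, and Day et al. [6] gave numerical evidence of a glassy phase in quantum control. The model for a uniqueness threshold that is also a hardness threshold is the work of Weitz [16] and Sly [14] on the hard-core gas.

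Section 2 defines the critical weights and proves that they are exact. Section 3 treats computational complexity. Section 4 revisits the neuron and Bloch ensembles of [15].

## 2 Critical Weight of Inhomogeneous Bilinear Ensembles

Let $(K,\mu)$ be a probability space of parameters $\beta$, and write $B[v]=\sum_{i=1}^m v_iB_i$. We consider the ensemble

$$\dot X=AX+Bu+B[u]X+g,\qquad X(0,\beta)=X_0(\beta)\in\mathbb R^n. \tag{1}$$

The coefficients $A,B,B_i,g$ are bounded measurable functions of $(t,\beta)\in[0,T]\times K$. The initial state $X_0$ and the target $X_d$ are bounded and measurable. Let $U\subset\mathbb R^m$ be closed and convex with $0\in U$, and let $\mathcal U$ be the set of $L^2$ controls with values in $U$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. The problem is

$$\min_{u\in\mathcal U}\ J(u)=\frac R2\|u\|^2+\Phi(u),\qquad \Phi(u)=\int_K|X(T,\beta)-X_d(\beta)|^2\,d\mu. \tag{P}$$

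We take $R>0$ scalar, since a matrix weight is removed by a linear change of the input.

The functional $\Phi$ is smooth and sequentially weakly continuous on $L^2$, as is standard for bilinear systems [2]. Hence (P) has a minimizer. The gradient is

$$\nabla\Phi(u)(t)=\int_K\Lambda^\top p\,d\mu,\qquad \dot p=-(A+B[u])^\top p,\qquad p(T)=2(X(T)-X_d),$$

where $\Lambda v=Bv+B[v]X$. Let $\Pi$ be the pointwise projection onto $U$. A control is an *extremal* if it satisfies Pontryagin's condition $u=\Pi(-\nabla\Phi(u)/R)$.

### 2.1 Envelopes and the Iteration Procedure

An *envelope* consists of bounded measurable functions $a_0,a_d,b,h\ge0$ and $\alpha$ of $\beta$, and a bounded measurable function $\gamma\ge0$ of $(t,\beta)$. The ensemble *obeys* the envelope if, for all $t$, $\beta$, $v\in\mathbb R^m$, $z\in U$ and $x\in\mathbb R^n$,

$$\begin{gathered}|X_0|\le a_0,\qquad |X_d|\le a_d,\qquad |Bv|\le b|v|,\qquad \|B[v]\|\le\gamma|v|,\\ |Bz+g|\le h,\qquad x^\top(A+B[z])x\le-\alpha|x|^2.\end{gathered} \tag{2}$$

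The rate $\alpha$ may be negative, so every ensemble with compact $U$ obeys some envelope. So does every ensemble with $B=0$ and skew-symmetric $B_i$, for any $U$. We call the ensemble *rotational* if, in addition to (2), $B=0$ and the matrices $A+\alpha I$ and $B_i$ are skew-symmetric.

For each $\beta$, put

$$w(t)=a_0e^{-\alpha T}+h\int_0^te^{-\alpha(T-s)}ds,\qquad M=w(T)+a_d,\qquad \rho(t)=\gamma(t)w(t)+be^{-\alpha(T-t)}.$$

Define two symmetric kernels by setting, for $s\le t$,

$$k_0(s,t)=2\int_K\gamma(s)w(s)\,\gamma(t)\big(M-w(t)\big)\,d\mu,\qquad k_1(s,t)=2\int_KM\rho(s)\gamma(t)\,d\mu. \tag{3}$$

Let $\mathcal K_0,\mathcal K_1$ be the corresponding operators on $L^2(0,T)$. The *critical weights* are

$$R_0=\|\mathcal K_0\|,\qquad R_1=\|\mathcal K_1\|.$$

Since $0\le k_0\le k_1$, we have $R_0\le R_1$, and each $R_j$ is the largest eigenvalue of $\mathcal K_j$, with a bounded nonnegative eigenfunction. We write $R_c$ for $R_1$, or for $R_0$ when the ensemble is assumed rotational.

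Let $\ell$ be the norm of the operator with kernel $\int_K\rho(s)\rho(t)\,d\mu$. If $b=0$, then $2\ell\le R_1$, because $w\le M$. Fix $L\ge\ell$, or any $L\ge0$ in the rotational case, and iterate

$$u^{(k+1)}=\Pi\left(\frac{Lu^{(k)}-\nabla\Phi(u^{(k)})}{R+L}\right). \tag{4}$$

Each step requires one forward and one backward linear integration.

### 2.2 Convergence above the Critical Weight

Primes denote derivatives with respect to the control in a direction $v$.

**Lemma 1.** *Assume (2), and let $u\in\mathcal U$ and $v\in L^2$. Then*

$$-R_1\|v\|^2\le\Phi''(u)[v,v]\le(R_1+2\ell)\|v\|^2.$$

*If the ensemble is rotational, then $|\Phi''(u)[v,v]|\le R_0\|v\|^2$ for all $u,v\in L^2$.*

*Proof:* The transition matrix of $A+B[u]$ from $s$ to $t\ge s$ has norm at most $e^{-\alpha(t-s)}$. Hence $e^{-\alpha(T-t)}|X(t)|\le w(t)$ and $|X(T)-X_d|\le M$. The variations $X'$ and $X''$ start at zero and satisfy the same linear equation, with forcing terms $B[v]X+Bv$ and $2B[v]X'$ respectively. Therefore

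$$e^{-\alpha(T-t)}|X'(t)|\le\int_0^t\rho|v|\,ds,\qquad |X''(T)|\le2\iint_{s<t}\rho(s)\gamma(t)|v(s)||v(t)|\,ds\,dt. \tag{5}$$

Now

$$\Phi''=2\int_K|X'(T)|^2d\mu+2\int_K(X(T)-X_d)^\top X''(T)\,d\mu.$$

The first term lies in $[0,2\ell\|v\|^2]$. The second is at most $\langle|v|,\mathcal K_1|v|\rangle$ in absolute value. This proves the first claim.

In the rotational case the two terms partly cancel. Let $Q(t,s)$ be the orthogonal transition matrix of $A+\alpha I+B[u]$, and introduce the measure

$$\nu=a_0e^{-\alpha T}\delta_0+he^{-\alpha(T-t)}dt+a_d\,\delta_T,$$

which has mass $M$. Set $\xi(0)=X_0/a_0$, $\xi=g/h$ on $(0,T)$, and $\xi(T)=-X_d/a_d$, with $0/0=0$. Then $|\xi|\le1$ and $X(T)-X_d=\int Q(T,s)\xi(s)\,d\nu(s)$. By orthogonality,

$$|X(T)-X_d|^2=\iint\xi(\tau)^\top Q(\tau,\sigma)\xi(\sigma)\,d\nu(\sigma)\,d\nu(\tau). \tag{6}$$

The $j$th variation of $Q$ is forced by $jB[v]Q^{(j-1)}$, so induction gives

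$$\|Q^{(j)}(\tau,\sigma)\|\le\Big|\int_\sigma^\tau\gamma|v|\,dt\Big|^j. \tag{7}$$

For $0<s\le t<T$, the pairs $(\sigma,\tau)$ that enclose both $s$ and $t$ have $\nu\otimes\nu$ measure $2w(s)(M-w(t))$. Inserting (7) with $j=2$ into (6) and applying Fubini's theorem gives $|\Phi''|\le\langle|v|,\mathcal K_0|v|\rangle$. $\square$

**Theorem 1.** *Assume (2) and $R>R_c$. Then $J$ is strongly convex on $\mathcal U$, and (P) has exactly one extremal $u^*$, which is the global minimizer. For every $u^{(0)}\in\mathcal U$, iteration (4) satisfies*

$$\|u^{(k)}-u^*\|\le\Big(\frac{R_c+L}{R+L}\Big)^k\|u^{(0)}-u^*\|.$$

*Proof:* By Lemma 1, $J''\ge(R-R_c)I$ and $\|LI-\Phi''\|\le R_c+L$ on the convex set $\mathcal U$. Since $\Pi$ is nonexpansive, (4) is a contraction with the stated ratio. Its fixed points, like the extremals, are the solutions of $\langle\nabla J(u),\tilde u-u\rangle\ge0$ for all $\tilde u\in\mathcal U$. $\square$

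The next statement quantifies the loss of accuracy noted in [15].

**Corollary 1.** *Assume (2) with $b=0$. For every $R>0$, each extremal $u$ satisfies*

$$\sqrt{\Phi(u)}\ge\frac{R}{R+R_c}\sqrt{\Phi(0)}.$$

*In particular, if $R\ge R_c$, the optimal control removes at most half of the root-mean-square terminal error.*

*Proof:* We first show that $\|\nabla\Phi\|^2\le2R_c\Phi$ on $\mathcal U$. For $R_c=R_1$, this follows from (5), the Cauchy–Schwarz inequality and $2\ell\le R_1$. For $R_c=R_0$, it holds because $\Phi$ is nonnegative and has an $R_0$-Lipschitz gradient on all of $L^2$.

Thus $\sqrt\Phi$ has Lipschitz constant $\sqrt{R_c/2}$. An extremal has $\|u\|\le\|\nabla\Phi(u)\|/R\le\sqrt{2R_c\Phi(u)}/R$. Hence $\sqrt{\Phi(0)}-\sqrt{\Phi(u)}\le(R_c/R)\sqrt{\Phi(u)}$. $\square$

### 2.3 Exactness of the Critical Weight

**Theorem 2.** *Fix an envelope. In each case below, some ensemble with $n=2$ and $m=1$ obeys the envelope, has at least two optimal controls, and has $u=0$ as a nonoptimal extremal.*

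*(i) $0<R<R_0$. The ensemble is rotational, $U=\mathbb R$, and the coefficients are time-invariant if $\gamma$ is.*

*(ii) $0<R<R_1$, and $b\le Ch$ for some constant $C$. The drift is time-varying, and $U$ is a symmetric interval, equal to $\mathbb R$ if $b=0$.*

*Proof:* Consider

$$\dot x=-\alpha x-\gamma uy+h,\qquad \dot y=-(\alpha+\chi(t))y+(\gamma x+b)u, \tag{8}$$

with $X_0=(a_0,0)$, $X_d=(-a_d,0)$ and a bounded function $\chi\ge0$. The symmetry $(u,y)\mapsto(-u,-y)$ shows that $J$ is even, so $0$ is an extremal. It suffices to find a bounded $v$ with $J''(0)[v,v]<0$, since the minimizers are then nonzero and come in pairs.

At $u=0$ we have $y=0$, $x'=0$ and $e^{-\alpha(T-t)}x(t)=w(t)$. Moreover,

$$Y(t):=e^{-\alpha(T-t)}y'(t)=\int_0^te^{-\int_s^t\chi}\rho(s)v(s)\,ds,\qquad x''(T)=-2\int_0^T\gamma vY\,dt.$$

It follows that

$$\Phi''(0)[v,v]=\int_K\Big[2Y(T)^2-4M\int_0^T\gamma vY\,dt\Big]d\mu. \tag{9}$$

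For (i), take $\chi=0$ and replace $b$ by $0$. Then (9) equals $-\langle v,\mathcal K_0v\rangle$, and a leading eigenfunction gives $J''(0)[v,v]=(R-R_0)\|v\|^2<0$.

For (ii), let $\chi=j^2$ on $[T-1/j,T]$ and $\chi=0$ elsewhere. As $j\to\infty$, $Y(T)\to0$ and $Y(t)\to\int_0^t\rho v$ for $t<T$, boundedly. Thus (9) tends to $-\langle v,\mathcal K_1v\rangle$, and a leading eigenfunction works for large $j$.

If $b=0$, then (2) holds with $U=\mathbb R$. Otherwise replace $h$ in (8) by $\vartheta h$, with $\vartheta<1$ close enough to $1$ that the strict inequality persists. Then (2) holds with $U=[-\bar u,\bar u]$ whenever $\vartheta^2+C^2\bar u^2\le1$. $\square$

The condition in (ii) is mild. If $U$ contains a ball of radius $1/C$ about the origin, then (2) already implies $\|B\|\le Ch$.

For constant undamped envelopes, the effect of the translation is explicit.

**Proposition 1.** *Let the envelope be constant, with $\alpha=0$ and $\gamma=1$, so that $M=a_0+hT+a_d$. If $h>0$, then $R_j=2hM/\omega_j^2$, where $\omega_0$ and $\omega_1$ are the positive roots of*

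$$\omega_0T+\arctan\frac{a_0\omega_0}{h}+\arctan\frac{a_d\,\omega_0}{h}=\pi,\qquad \omega_1T+\arctan\frac{(a_0+b)\omega_1}{h}=\frac\pi2.$$

*If $h=0$, then $R_0=2a_0a_dT$ and $R_1=2(a_0+b)(a_0+a_d)T$.*

*Proof:* For $h=0$ the kernels are constant. For $h>0$, differentiating $\mathcal K_jv=R_jv$ twice gives $R_j\ddot v=-2hMv$. Evaluating the equation and its first derivative at the endpoints gives

$$\begin{aligned}j=0:&\quad hv(0)=a_0\dot v(0),&& hv(T)=-a_d\dot v(T),\\ j=1:&\quad hv(0)=(a_0+b)\dot v(0),&& \dot v(T)=0.\end{aligned}$$

The leading eigenfunction is nonnegative. It is therefore a multiple of $\sin(\omega_jt+\varphi)$ with the phase in $[0,\pi]$ throughout $[0,T]$. The boundary conditions give the stated equations. $\square$

**Remark 1 (Buckling).** In the rotational case of Proposition 1, the error $X(T)-X_d$ of (8) is the end-to-end vector of a planar rod. The rod has length $hT$, curvature proportional to $u$, and rigid arms of lengths $a_0$ and $a_d$ at its ends. The cost is its bending energy plus the energy of a spring joining the two tips. The straight rod buckles when $R$ falls below $R_0$. For $a_0=a_d=b=0$ we obtain Euler's formula

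$$R_0=\frac{2h^2T^3}{\pi^2},\qquad R_1=4R_0.$$

The same expressions hold asymptotically as $T\to\infty$ for any fixed $a_0,a_d,b$ and $h>0$. A translation thus changes the growth of the critical weight from linear to cubic in the horizon.

**Remark 2 (Stochastic ensembles).** Suppose that $g\,dt$ in (1) is replaced by $G\,dN$, where $N$ consists of independent Poisson counters with rate vector $\lambda$. As observed in [15], the mean satisfies (1) with $g=G\lambda$. Our results therefore apply to the error of the mean. For a rotational ensemble, the total terminal variance is $\int_0^Te^{-2\alpha(T-t)}\operatorname{tr}(G\operatorname{diag}(\lambda)G^\top)\,dt$. It does not depend on $u$, so $R_0$ is also the critical weight for the mean-square error.

## 3 Complexity of Optimal Ensemble Control

Loss of uniqueness does not by itself make a problem difficult. We now show that computational difficulty begins at the same weight.

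A *finite instance* has $q$ equally weighted members, $U=\mathbb R^m$ and rational data. Its coefficients are step functions of time, and it obeys an envelope with $b=0$ and $\alpha\ge0$. Its *size* is its bit length plus the magnitudes of its data, including $T$, $R$ and $1/R$. An *$\varepsilon$-optimal control* is a rational step function $u$ with $J(u)\le\min J+\varepsilon$.

### 3.1 Weights at or above the Threshold

**Theorem 3.** *For finite instances with $R\ge R_c$, an $\varepsilon$-optimal control can be computed in time polynomial in the size and in $1/\varepsilon$.*

*Proof:* Since $\alpha\ge0$, the states $X$ and costates $p$ are polynomially bounded, uniformly in $u$. Replace $R$ by $R'=(1+\tau)R$. This raises the minimum by at most $\tau\Phi(0)$, which is below $\varepsilon/2$ for an inverse-polynomial $\tau$. With $L=R/2$, iteration (4) for the new weight contracts with ratio at most $3/(3+2\tau)$.

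The new minimizer satisfies $u^*=-\nabla\Phi(u^*)/R'$, so it is polynomially bounded. Consequently $X$ and $p$ are Lipschitz in time, and so is $u^*$ between breakpoints, with polynomial constants. By the upper bound in Lemma 1, restricting to step functions on a grid with polynomially many cells costs at most $\varepsilon/4$.

Replace $\Pi$ in (4) by the orthogonal projection onto these step functions, and start from zero. The iterates remain polynomially bounded and converge to the restricted minimizer with the same ratio. Polynomially many steps give accuracy $\varepsilon/4$. Each step integrates linear equations with piecewise constant, polynomially bounded coefficients, which takes polynomial time. Contraction limits the amplification of rounding errors to a factor $O(1/\tau)$. $\square$

### 3.2 A Single Broadcast Input

We use the following result [1, 3]. There is a constant $\varepsilon_0>0$ such that, in a 3-regular graph, it is NP-hard to find a cut of at least $1-\varepsilon_0$ times the maximum size.

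**Theorem 4.** *Fix $j\in\{0,1\}$ and a rational $\theta\in(0,1)$. There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-optimal control is NP-hard for finite instances with $R=\theta R_j$. The instances have $m=1$, $n=2$, $g=0$, unit initial and target states, and time-varying gains in $[-1,1]$. For $j=0$ they are rotational with $A=0$.*

*Proof:* Take a 3-regular graph on $N$ vertices and a small rational $\eta>0$. Let $T=N+1$, $I_i=[i-1,i)$ and $V_i=\int_{I_i}u\,dt$. There is one member for each vertex and one for each edge, so $q=5N/2$.

Each member has the form (8), with $a_0=a_d=1$, $h=b=\alpha=0$ and a signed gain in place of $\gamma$. The gain is $\mathbf 1_{I_i}$ for vertex $i$ and $\eta(\mathbf 1_{I_i}-\mathbf 1_{I_k})$ for edge $\{i,k\}$. The envelope $\gamma$ is the absolute value of the gain. We take $\chi=\chi_0\mathbf 1_{[N,N+1]}$ and put $\kappa=e^{-\chi_0}$.

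Here $w=1$ and $M=2$. The kernels (3) are supported on $[0,N]^2$ and have constant row integrals there. Hence

$$R_j=c_j(1+6\eta^2)/q,\qquad c_0=2,\quad c_1=4.$$

Let $r=\theta c_j$. Take $\chi_0=0$ if $j=0$, and a large fixed integer if $j=1$, so that $r<4-2\kappa^2$ in both cases. The constants below depend only on $j$ and $\theta$.

A member rotated through an angle $x$ has terminal error

$$\psi(x)=(1+\cos x)^2+\kappa^2\sin^2x.$$

Put $f(x)=\frac r2x^2+\psi(x)$. The Cauchy–Schwarz inequality gives

$$qJ(u)\ge F(V):=\sum_if(V_i)+E(V),\qquad E(V)=3r\eta^2|V|^2+\sum_{\{i,k\}}\psi\big(\eta(V_i-V_k)\big),$$

where the last sum runs over edges. Equality holds for $u=\sum_iV_i\mathbf 1_{I_i}$.

The even function $f$ is a double well. Indeed,

$$\frac1x\frac{df}{dx}=r-2\,\frac{\sin x}{x}\big[1+(1-\kappa^2)\cos x\big]$$

has positive derivative on $(0,\pi)$ and runs from $r-4+2\kappa^2<0$ to $r>0$. Also $f(x)\ge\frac r2x^2\ge f(\pi)$ for $x\ge\pi$. Thus $f$ has exactly two global minimizers $\pm x_*$, both nondegenerate, and for some $c>0$,

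$$f(x)\ge f(x_*)+c(|x|-x_*)^2\qquad(x\in\mathbb R).$$

Write $V=x_*\sigma+z$, where $\sigma_i\in\{\pm1\}$ is the sign of $V_i$. We have $\nabla E(0)=0$. Since the graph is 3-regular, $\|\nabla^2E\|\le C\eta^2$. For small $\eta$ it follows that

$$F(V)\ge F(x_*\sigma)+\tfrac c2|z|^2-C\eta^2x_*\sqrt N\,|z|\ge F(x_*\sigma)-C'\eta^4N.$$

On the other hand,

$$F(x_*\sigma)=F_0-\Delta\operatorname{cut}(\sigma),\qquad \Delta=\psi(0)-\psi(2\eta x_*)\ge c'\eta^2,$$

where $F_0$ does not depend on $\sigma$. If $u$ is $\varepsilon$-optimal with $\varepsilon=\eta^4$, then

$$\operatorname{maxcut}-\operatorname{cut}(\sigma)\le\frac{C'\eta^4N+q\varepsilon}{\Delta}\le C''\eta^2N.$$

The maximum cut has at least $3N/4$ edges. A sufficiently small fixed $\eta$ therefore yields a cut within the factor $1-\varepsilon_0$ of the maximum. $\square$

### 3.3 Time-Invariant Ensembles

In Theorem 4, the gains vary in time and the envelope depends on the graph. If many inputs are allowed, the coefficients can be constant, and the envelope, horizon and weight can all be prescribed.

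**Theorem 5.** *Fix a rational $T>0$ and a constant rational envelope with $a_0,a_d>0$, $h,\alpha\ge0$, $\gamma=1$ and $b=0$. Fix any rational $R\in(0,R_0)$. Consider the time-invariant rotational finite instances that obey this envelope, with $n$ and $m$ unrestricted. Unless P = NP, no algorithm computes $\varepsilon$-optimal controls for them in time polynomial in the size and in $1/\varepsilon$. This holds already for a fixed number of members, depending on the prescribed data.*

*Proof:* See Appendix 6.2.

The construction mixes two kinds of members. The first buckles by a definite amount but has no preferred direction in $\mathbb R^m$. The second is weakly coupled and makes the choice of direction a hard problem.

## 4 Examples

**Example 1 (Integrate-and-fire neurons).** In [15], the mean membrane potential satisfies

$$\dot x=-\alpha x+\gamma u(1-x)+G\lambda,\qquad x(0)=0,$$

with conductance $u\ge0$ and $T=10$. The variable $X=1-x$ satisfies $\dot X=-(\alpha+\gamma u)X+h$, where $h=\alpha-G\lambda$. Hence (2) holds with $U=[0,\infty)$, $a_0=1$, $a_d=1-x_d$ and $b=0$. Moreover,

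$$w(t)\le e^{-\alpha T}+\frac h\alpha e^{-\alpha(T-t)}.$$

Let $z_0=2.4048\ldots$ be the first zero of the Bessel function $\mathrm J_0$. The function $W(t)=\mathrm J_0(z_0e^{-\alpha t/2})$ satisfies $W(0)=0$, $\dot W>0$ and $\ddot W=-\frac14\alpha^2z_0^2e^{-\alpha t}W$. Therefore

$$\int_0^\infty e^{-\alpha\max(s,t)}\dot W(s)\,ds=\int_t^\infty\alpha e^{-\alpha s}W(s)\,ds=\frac{4}{\alpha z_0^2}\dot W(t).$$

Reversing time and applying the Schur test gives

$$R_1\le\int_K2M\gamma^2\Big(\frac{4h}{z_0^2\alpha^2}+Te^{-\alpha T}\Big)d\mu,\qquad \frac4{z_0^2}<0.692.$$

For the two cases of [15], with $\mu$ uniform, we obtain the following bounds.

| Case | $\alpha$ | $\gamma$ | $G\lambda$ | $x_d$ | $h/\alpha$ | $M$ | $R_1$ |
|---|---|---|---|---|---|---|---|
| I | $[1.2,1.3]$ | $2$ | $0.3$ | $0.5$ | $<0.770$ | $<1.270$ | $<4.52$ |
| II | $2.6$ | $[1.8,2.2]$ | $0.4$ | $0.2$ | $<0.847$ | $<1.647$ | $<2.99$ |

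Wang and Li use $R=5$ in Case I. For Case II, their text gives $R=5$ and their figure caption gives $R=3$. All of these weights exceed the threshold. By Theorem 1, each problem has exactly one extremal among nonnegative conductances, and (4) converges to it from every admissible control.

**Example 2 (Broadband excitation).** Consider the Bloch ensemble $\dot X=(u_2,u_1,\omega)^\top\times X$, with $X_0=(0,0,1)^\top$, $X_d=(1,0,0)^\top$ and any compactly supported distribution of $\omega$. It is rotational, and Proposition 1 gives $R_0=2T$.

This particular ensemble attains the threshold for convexity. For a constant control $u=(c,0)$, put $\Omega=\sqrt{c^2+\omega^2}$. Then

$$J=\frac{RTc^2}{2}+2-2\int_K\frac c\Omega\sin(\Omega T)\,d\mu,\qquad \frac{d^2J}{dc^2}=RT+2T^2\sin(cT)+o(1)\quad(c\to\infty).$$

Thus $J$ is convex in $u$ if and only if $R\ge2T$. For such weights, Corollary 1 gives $\Phi(u^*)\ge1/2$, so the average final value of $x_1$ is at most $3/4$. An accurate excitation pulse requires a weight at which $J$ is not convex.

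## 5 Conclusion

We have identified the control weight at which free-endpoint problems for inhomogeneous bilinear ensembles with prescribed bounds can lose uniqueness. For finite dissipative ensembles with unconstrained inputs, the same weight marks the passage from polynomial-time solvability to NP-hardness. In this worst-case sense, the need for a large weight belongs to the problem and cannot be removed by a better iteration.

A particular ensemble may remain easy below the threshold, and we have not determined the convergence range of the Riccati iteration in [15]. The exactness of $R_1$ uses a time-varying drift. For time-invariant ensembles with a time-independent envelope and general damping, our results place the uniqueness threshold between $R_0$ and $R_1$, and its exact value remains open.

## 6 Appendix

Throughout the appendix, the data of Theorem 5 are fixed and $V=\int_0^Tu\,dt\in\mathbb R^m$. All constants are independent of $m$.

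### 6.1 A Symmetric System below the Threshold

On $\mathbb R\oplus\mathbb R^m$, with $e_0=(1,0)$, define the *rod* by

$$A=-\alpha I,\quad B[v](x,y)=(-v^\top y,\ xv),\quad g=he_0,\quad X_0=a_0e_0,\quad X_d=-a_de_0.$$

It is rotational and obeys the envelope. Let $\phi(u)$ be its squared terminal error, and put

$$G_r(u)=\frac r2\|u\|^2+\phi(u)-M^2.$$

Then $G_r(0)=0$, and $G_r(Ou)=G_r(u)$ for every constant orthogonal matrix $O$.

**Lemma 2.** *There are a rational $r\in(R,R_0)$ and $\delta>0$ such that, for every $m$,*

$$\min G_r\le-\delta\qquad\text{and}\qquad G_r(u)\ge-M^2|V|\quad\text{for all }u.$$

*Proof:* Formula (6) holds with $\xi=e_0$. By (7),

$$|\phi^{(j)}(u)[v,\dots,v]|\le M^2\Big(\int_0^T|v|\,dt\Big)^j. \tag{10}$$

At $u=0$ we have $e_0^\top Q'e_0=0$ and $e_0^\top Q''(\tau,\sigma)e_0=-|\int_\sigma^\tau v\,dt|^2$. Hence $\phi'(0)=0$ and $\phi''(0)[v,v]=-\sum_i\langle v_i,\mathcal K_0v_i\rangle$.

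The kernel satisfies $k_-\le k_0\le2M^2$, where $k_-=2a_0a_de^{-\alpha T}>0$. Thus $0\le k_0-k_-\le(1-k_-/(2M^2))k_0$. Put $\Gamma=R_0k_-/(2M^2)$. For a scalar function $v$ with mean zero,

$$\langle v,\mathcal K_0v\rangle=\iint\big(k_0(s,t)-k_-\big)v(s)v(t)\,ds\,dt\le(R_0-\Gamma)\|v\|^2.$$

Now let $u$ have $V=0$. Taylor's formula and (10) give

$$G_{R_0}(u)\ge\frac\Gamma2\|u\|^2-\frac{M^2T^{3/2}}6\|u\|^3\ge\frac\Gamma4\|u\|^2\qquad\text{if }\|u\|\le l_1:=\frac{3\Gamma}{2M^2T^{3/2}}.$$

By Lemma 1, $G_{R_0}$ is convex. Since it vanishes at zero, $G_{R_0}(u)\ge\frac14\Gamma l_1\|u\|$ for $\|u\|\ge l_1$. With $l_2=\max(l_1,2M/\sqrt{R_0})$, we obtain

$$G_{R_0}(u)\ge\frac{\Gamma l_1}{4l_2}\|u\|^2\qquad\text{if }V=0\text{ and }\|u\|\le l_2.$$

Choose a rational $r<R_0$ that exceeds $R$, $R_0/2$ and $R_0-\Gamma l_1/(2l_2)$. Then $G_r(u)\ge0$ for these controls. If $\|u\|\ge l_2$, then $\frac r2\|u\|^2\ge M^2$, so again $G_r(u)\ge0$. Hence $G_r\ge0$ on all controls with mean zero.

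For general $u$, the control $u-V/T$ has mean zero and norm at most $\|u\|$. By (10) with $j=1$,

$$G_r(u)\ge G_r(u-V/T)-M^2|V|\ge-M^2|V|.$$

Finally, for $m=1$ the rod is the system of Theorem 2(i), so $\min G_r=-\delta<0$. For larger $m$, the same value is attained by using only the first input. $\square$

### 6.2 The Proof of Theorem 5

Take a graph with $N$ vertices, edge set $\mathcal E$ and clique number $\mathrm{cl}$. Let $m=N+|\mathcal E|$, and define the cubic form

$$P(x,y)=\sum_{\{i,k\}\in\mathcal E}x_ix_ky_{ik}\qquad\text{on }\mathbb R^m.$$

The Motzkin–Straus theorem [12] states that the maximum of $\sum_{\mathcal E}z_iz_k$ over the probability simplex is $\frac12(1-1/\mathrm{cl})$. Maximizing $P$ first over $y$ and then over $x$, as in Nesterov [13], shows that its maximum $P_*$ on the unit sphere satisfies

$$P_*^2=\frac2{27}\Big(1-\frac1{\mathrm{cl}}\Big). \tag{11}$$

Let $\mathcal P$ be the symmetric trilinear form of $P$. It is an average of six sums, and the Cauchy–Schwarz inequality applied to each gives $|\mathcal P(v_1,v_2,v_3)|\le|v_1||v_2||v_3|$.

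*The probe.* On $\mathbb R\oplus\mathbb R^m\oplus\mathbb R^m\oplus\mathbb R$, define

$$S[v](z_0,z_1,z_2,z_3)=\big(0,\ z_0v,\ \mathcal P(v,z_1,\cdot),\ v^\top z_2\big).$$

Then $\|S[v]\|\le|v|$. Let $f_0$ and $f_3$ be the unit vectors of the first and last summands. For a rational $\eta\in(0,1/2]$, define the *probe* by

$$A=-\alpha I,\quad B[v]=\eta\big(S[v]-S[v]^\top\big),\quad g=0,\quad X_0=a_0f_0,\quad X_d=a_df_3.$$

It is rotational and obeys the envelope. Its squared terminal error is a constant minus $k_-\zeta(u)$, where $\zeta(u)=f_3^\top Q(T,0)f_0\in[-1,1]$.

Each factor $B[v]$ moves between adjacent summands. The terms of orders $0$, $1$, $2$ and $4$ in the Peano–Baker series of $\zeta$ therefore vanish. By the symmetry of $\mathcal P$, the term of order $3$ is

$$\eta^3\iiint_{t_1<t_2<t_3}\mathcal P\big(u(t_1),u(t_2),u(t_3)\big)\,dt_1dt_2dt_3=\frac{\eta^3}6P(V).$$

Taylor's formula and (7) give

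$$\Big|\zeta(u)-\frac{\eta^3}6P(V)\Big|\le\frac1{120}\Big(2\eta\int_0^T|u|\,dt\Big)^5. \tag{12}$$

*The ensemble.* Take $r$ and $\delta$ from Lemma 2. Let a fraction $R/r$ of the members be rods, embedded in dimension $2m+2$ with $A=-\alpha I$, and let the others be probes. Since $R/r$ is a fixed rational number, a fixed number of members suffices. Then

$$J=\text{const}+\frac RrH,\qquad H=G_r-c\,\zeta,\qquad c=k_-\Big(\frac rR-1\Big)>0.$$

The ball $\mathcal B=\{u:\frac r2\|u\|^2\le M^2+c+1\}$ contains the set $\{H\le1\}$ and the minimizers of $G_r$. On $\mathcal B$, (12) gives

$$\Big|H(u)-G_r(u)+\frac{c\eta^3}6P(V)\Big|\le C\eta^5,\qquad |H(u)-G_r(u)|\le C\eta^3, \tag{13}$$

where $C$ is independent of the graph and of $\eta$.

*Recovering the clique number.* Let $u$ be $\varepsilon$-optimal with $\varepsilon=(R/r)\eta^5$. Since $H(0)=0$, we have $u\in\mathcal B$. Comparing $u$ with a minimizer of $G_r$ gives

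$$G_r(u)\le-\delta+2C\eta^3+\eta^5\le-\delta/2$$

for small $\eta$. Lemma 2 then gives $|V|\ge\delta/(2M^2)$.

Choose an orthogonal matrix $O$ that maps $V/|V|$ to a maximizer of $P$ on the unit sphere. We have $Ou\in\mathcal B$, $G_r(Ou)=G_r(u)$ and $H(u)\le H(Ou)+\eta^5$. By (13),

$$\frac{c\eta^3}6|V|^3\Big(P_*-P\big(V/|V|\big)\Big)\le(2C+1)\eta^5.$$

Since $|V|$ is bounded below, the rational number $P(V)^2/|V|^6$ lies within $C'\eta^2$ of $P_*^2$.

The possible values in (11) are at least $2/(27N^2)$ apart. Taking $\eta=1/(C''N)$, with $C''$ a large fixed integer, therefore determines $\mathrm{cl}$ from $u$. Both the size of the instance and $1/\varepsilon$ are polynomial in $N$. Computing the clique number is NP-hard, and the theorem follows. $\square$
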